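# The Quadratic Cost of Finding Concise Explanations for Hypersphere-Separable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that red and blue binary vectors are separated by a Hamming ball whose center has at most $k$ ones. Finding such a ball is known to be intractable when parameterized by $k$. We ask how many features an efficient algorithm needs if it may misclassify some vectors and may return any kind of classifier. Up to polylogarithmic factors, the answer is $k^2$. Standard sampling reaches 99% accuracy with $O(k^2)$ features. We prove that it is W[1]-hard to find $k^2/\log^7 k$ features on which *any function at all* reaches 51% accuracy, even when a majority vote of at most $k$ features is always correct. More generally, for $k\le s\le k^2$, the best advantage over guessing that can be obtained efficiently from $s$ features is $\sqrt s/k$, up to a factor of $O(\log^3 k)$. The reduction is deterministic and starts from Clique.

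## 1 Introduction

A classifier is easier to explain when it depends on few features. A short explanation is only useful if it can be computed, however, and the shortest one that exists may be much shorter than any that can be found efficiently. This paper measures that difference for one of the simplest interpretable models.

Eiben, Ganian, Kanj, Ordyniak and Szeider (2023) studied the problem of separating red from blue binary vectors by a Hamming ball. They measured the *conciseness* of this explanation by the number $k$ of ones in its center, and showed that finding a ball of conciseness $k$ is W[2]-hard. Their lower bound concerns an exact task. A user who meets this obstacle would accept more than $k$ features and some errors, and would be willing to replace the ball by a decision tree, a rule list or a small neural network. The natural question is how much these concessions buy.

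**Contributions.** We answer this question up to logarithmic factors, with all three concessions made at once. A classifier is scored by its *advantage*: the fraction of blue vectors it accepts minus the fraction of red vectors it accepts.

Linear programming followed by sampling yields a ball with a real center that has $s$ nonzero coordinates and advantage $\Omega(\min\{1,\sqrt s/k\})$ (Theorem 2). The argument is standard, and we include it as a benchmark.

Our main result, Theorem 5, states that no model improves on this benchmark by more than a factor of $O(\log^3k)$. It is W[1]-hard to distinguish data separated by a ball of conciseness $k$ from data in which, on *every* set of $s$ coordinates, the red and blue vectors have statistical distance below $(\sqrt s/k)\log^3k$. The difficulty therefore lies in selecting the features. It remains even if the best classifier on the selected features is supplied for free. Table 1 summarizes the two results.

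| Number $s$ of features | Advantage found in randomized polynomial time, by a ball (Thm 2) | Advantage W[1]-hard to find, by any classifier (Thm 5) |
|---|---|---|
| $k$ | $\Omega(k^{-1/2})$ | $k^{-1/2}\log^3k$ |
| $k\le s\le k^2/\log^6k$ | $\Omega(\sqrt s/k)$ | $(\sqrt s/k)\log^3k$ |
| $k^2/\log^7k$ | $\Omega(\log^{-7/2}k)$ | $\log^{-1/2}k$ |
| $8k^2\ln(4/\varepsilon)$ | $1-\varepsilon$ | – |

*Table 1. The cost of efficiency on data separated by a ball of conciseness $k$. In every row, a classifier with advantage 1 exists.*

The main obstacle in the proof is that a nonlinear classifier can exploit the discreteness of the data. Reductions against linear classifiers usually hide the color under noise that cancels only along a solution. An arbitrary classifier can instead estimate an integer noise term from a few features, round the estimate and subtract it exactly. We prevent this in two steps. Section 4 builds a dense constraint system in which $s$ features can isolate the noise on only a small fraction of the constraints. Section 5 puts discrete Gaussian noise on a sparse random set of constraints. A lattice smoothing argument then shows that the noise which has not been isolated reveals essentially nothing beyond the means of the features.

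**Related Work.** Pitt and Valiant (1988) proved that finding a consistent threshold function with 0/1 weights is NP-hard. Minimizing the number of features in an exact classifier is hard for halfspaces (Amaldi and Kann, 1998) and for arbitrary functions (Arvind et al., 2009). The Hitting Set reduction of Eiben et al., combined with the theorem of Karthik et al. (2019), also excludes exact separation by a binary center whose conciseness is any computable function of $k$. By Theorem 2, a gap of that size cannot survive once real centers and 1% of errors are allowed. Foster et al. (2015) prove hardness of approximate variable selection for linear predictors.

The quadratic upper bound goes back to Maurey's sampling argument (Pisier, 1981) and to boosting (Freund, 1995). Freund (1995), Shalev-Shwartz et al. (2010) and Grønlund et al. (2019) prove matching lower bounds for such methods. Those bounds concern votes or linear predictors, and they rely on an adversarial weak learner or on instances that have no sparser solution. In our setting a perfect solution with $k$ features is promised.

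The earlier result closest in form to ours is due to Bhattacharyya et al. (2016). They show that it is W[1]-hard to distinguish samples consistent with a parity of $k$ variables from samples on which every function of $k$ variables has accuracy at most $1/2+\varepsilon$. Parities allow the color to be hidden by uniform noise modulo two. That is not possible for balls, where some single feature is always informative. We are not aware of an earlier bound of this kind for balls or majorities, even for $s=k$. The sources of our tools are given where the tools are used.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $[\mathcal E]$ for the indicator of a statement $\mathcal E$. Logarithms are binary unless written $\ln$. The Euclidean norm is $\|\cdot\|$, and $\mathrm{TV}$ denotes total variation distance.

**Problem Definition and Terminology.** An *instance* $I$ consists of disjoint nonempty sets $V_R,V_B\subseteq\{0,1\}^d$ of red and blue vectors, and $V=V_R\cup V_B$. Let $\mathrm{con}(v)$ be the number of nonzero coordinates of $v$. For $v\in\{0,1\}^d$ and $c\in\mathbb R^d$,
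$$\|v-c\|^2=\|c\|^2+\mathrm{con}(v)-2\langle c,v\rangle. \tag{1}$$
For binary $c$, this is the Hamming distance. We call $I$ *$k$-separable* if some Hamming ball whose center $c\in\{0,1\}^d$ has $\mathrm{con}(c)\le k$ contains $V_B$ and avoids $V_R$. These are the yes-instances of the problem EC-BHC of Eiben et al.

A *classifier* is a map $h:\{0,1\}^d\to\{0,1\}$. Its *advantage* is its mean on $V_B$ minus its mean on $V_R$. When $|V_R|=|V_B|$, advantage $\gamma$ means accuracy $(1+\gamma)/2$.

A classifier is *based on* $J\subseteq[d]$ if $h(v)$ is determined by the pair $(v|_J,\mathrm{con}(v))$. We include $\mathrm{con}(v)$ so that, by (1), every ball is based on the support of its center. In our hard instances $\mathrm{con}(v)$ is constant.

The largest advantage of a classifier based on $J$ equals the total variation distance between the distributions of this pair on $V_B$ and on $V_R$. In particular, it can be computed in polynomial time. We write $\mathrm{adv}_s(I)$ for its maximum over all $J$ with $|J|\le s$. For a function $s:\mathbb N\to\mathbb N$, we consider the following promise problem.

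> **Gap Concise Classification ($s$-GCC)**
>
> *Input:* An instance $I$ and an integer $k$ with $k\le s(k)\le k^2/\log^6k$.
>
> *Question:* Is $I$ $k$-separable (yes), or is $\mathrm{adv}_{s(k)}(I)<(\sqrt{s(k)}/k)\log^3k$ (no)?

The two cases are disjoint, since a yes-instance has $\mathrm{adv}_{s(k)}(I)=1$.

**Parameterized Complexity.** A *fixed-parameter algorithm* runs in time $f(k)|I|^{O(1)}$ for a computable $f$. A *parameterized reduction* runs within such a bound and produces a parameter bounded by a computable function of the original one. We reduce from Clique, which asks whether a graph has $q$ pairwise adjacent vertices and is W[1]-complete parameterized by $q$ (Downey and Fellows, 2013).

Our question belongs in this framework for the following reason. On a $k$-separable instance, greedy set cover finds $O(k\log|V|)$ coordinates that distinguish every red vector from every blue vector of equal conciseness. A lookup table on these coordinates memorizes the sample. A nearly quadratic lower bound against all classifiers can therefore hold only when $k$ is at most polylogarithmic in $|V|$.

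**Discrete Gaussians.** Given a width $\sigma>0$, let $\rho(w)=\exp(-\pi\|w\|^2/\sigma^2)$, and let $\rho(X)=\sum_{w\in X}\rho(w)$ for a countable set $X$. For $\mu\in\mathbb R^m$, the distribution $D_\mu$ gives each $w\in\mathbb Z^m$ probability $\rho(w-\mu)/\rho(\mathbb Z^m-\mu)$. Its coordinates are independent, and translating $\mu$ by an integer vector translates the distribution by the same vector.

**Proposition 1** (Micciancio and Regev, 2007; see also Gentry et al., 2008)**.** *Let $\Lambda\subseteq\mathbb R^m$ be a lattice generated by vectors of length at most $\ell$. Let $0<\varepsilon<1$ and $\sigma\ge\ell\sqrt{\ln(2m(1+1/\varepsilon))/\pi}$. Then every $z$ in the real span of $\Lambda$ satisfies*
$$\tfrac{1-\varepsilon}{1+\varepsilon}\,\rho(\Lambda)\le\rho(\Lambda+z)\le\rho(\Lambda).$$

## 3 A Sampling Algorithm for Concise Classification

We first establish the benchmark.

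**Theorem 2.** *Given a $k$-separable instance and an integer $s\ge k$, one can find in expected polynomial time a Euclidean ball whose center has at most $s$ nonzero coordinates and whose advantage is both $\Omega(\min\{1,\sqrt s/k\})$ and at least $1-4e^{-s/(8k^2)}$.*

*Proof.* Put $f_c(v)=\mathrm{con}(v)-2\langle c,v\rangle$. By linear programming, find $\theta$ and $c\in[0,1]^d$ with $\sum_ic_i\le k$ such that $f_c\le\theta$ on $V_B$ and $f_c\ge\theta+1$ on $V_R$. The promised binary center shows that this program is feasible. If $s\ge d$, we are done.

Otherwise, make $s$ independent draws. Each returns coordinate $i$ with probability $c_i/k$, and returns nothing with the remaining probability. Let $\hat c_i$ be $k/s$ times the number of times $i$ was drawn, and choose the best radius for the center $\hat c$. For each $v$, the error $N_v=f_{\hat c}(v)-f_c(v)$ is a sum of $s$ independent centered variables, each ranging over an interval of length $2k/s$.

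By Hoeffding's inequality, the threshold $\theta+1/2$ for $f_{\hat c}$ misclassifies each vector with probability at most $e^{-s/(8k^2)}$. By Markov's inequality, the second bound holds with probability at least $1/2$. It implies the first bound when $s\ge32k^2$.

For $s<32k^2$, consider the threshold $\theta+1/2+\tau Z$. Here $Z$ is a standard normal variable with distribution function $\Phi$, and $\tau=C_0k/\sqrt s$ for a large constant $C_0$. A blue vector is accepted with probability at least $\mathbb E\,\Phi((1/2-N_v)/\tau)$.

Replace the summands of $N_v$ one at a time by centered normal variables of the same variance. By Taylor's theorem, the expectation changes in total by
$$O(\tau^{-3}k^3/s^2)=O(C_0^{-2}\tau^{-1}),$$
where we used $s\ge k$. After the replacement, the expectation equals $\Phi\big(1/(2\sqrt{\tau^2+\operatorname{Var}N_v})\big)$. This is $1/2+\Omega(1/\tau)$, because $\operatorname{Var}N_v\le k^2/s\le\tau^2$ and $\tau\ge1$.

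Red vectors are symmetric. Hence, for large $C_0$, the best radius has expected advantage at least some $\gamma=\Omega(\sqrt s/k)$. It attains $\gamma/2$ with probability at least $\gamma/2$. We repeat the sampling, keeping the best ball, until both bounds are met. ∎

## 4 From Clique to Label Systems

A *label system* is defined on a complete bipartite graph with sides $L$ and $R$, each consisting of $K$ *nodes*. Every node $u$ has its own finite set $\Sigma_u$ of *labels*. For every edge $e$ and every label $\alpha$ of an endpoint of $e$, the system specifies a *projection* $\pi_e(\alpha)$ in a finite set $\Gamma$. A *solution* picks one label per node so that the two projections agree on every edge.

Let $S$ be a set of labels, and write $S_u=S\cap\Sigma_u$. An edge $e=uv$ with $u\in L$ and $v\in R$ is *colliding* if $\pi_e$ fails to be injective on $S_u$ or on $S_v$. A label $\beta\in S_v$ is *unmatched* on $e$ if $\pi_e(\beta)\notin\pi_e(S_u)$.

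We must control sets of almost $K^2$ labels, so we need the number of colliding edges to be linear in $|S|$. We obtain this from the folded Wronskian construction of rank condensers and subspace designs (Forbes and Shpilka, 2012; Guruswami and Kopparty, 2016), whose short proof we include. Hair and Sahai (2026) use a related algebraic bound to limit collisions between labels in reductions to lattice problems.

**Lemma 3.** *Let $q,b,K$ be positive integers, let $a=qb$, and let $p>(K+q)b$ be prime. In time $p^{O(1)}$ one can construct $H_1,\dots,H_K\in\mathbb F_p^{b\times a}$ with the following property. For every $n$ and every $\mathcal X\subseteq\mathbb F_p^{a\times n}$ with $|\mathcal X|\le b/2$, the map $X\mapsto H_gX$ is injective on $\mathcal X$ for all but at most $2q|\mathcal X|$ indices $g$.*

*Proof.* Let $\omega$ generate $\mathbb F_p^*$. Identify $\mathbb F_p^a$ with the polynomials of degree less than $a$, and define
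$$H_gf=\big(f(\omega^{(g-1)b+j})\big)_{0\le j<b}.$$

Consider first a subspace $W\subseteq\mathbb F_p^a$ of dimension $r$, where $1\le r\le b/2$. Choose a basis of monic polynomials $f_1,\dots,f_r$ with distinct degrees $d_1,\dots,d_r$, and set
$$Q(z)=\det\big(f_i(\omega^jz)\big)_{i\in[r],\,0\le j<r}.$$
The coefficient of $z^{d_1+\dots+d_r}$ is the Vandermonde determinant of the distinct elements $\omega^{d_i}$. Thus $Q$ is nonzero, and its degree is less than $ra$.

If $H_g$ annihilates a nonzero element of $W$, then $Q$ vanishes at $\omega^{(g-1)b+l}$ for all $0\le l\le b-r$. These are more than $b/2$ points, and different indices $g$ give disjoint sets of points. Hence $H_g$ is injective on $W$ for all but at most $2ra/b=2qr$ indices.

Now let $W_j$ consist of the $j$-th columns of those matrices in $\operatorname{span}\mathcal X$ whose first $j-1$ columns vanish. Then $\sum_j\dim W_j=\dim\operatorname{span}\mathcal X\le|\mathcal X|$. For distinct $X,X'\in\mathcal X$, the first nonzero column of $X-X'$ lies in $W=\sum_jW_j$. Injectivity on $W$ therefore implies injectivity on $\mathcal X$. ∎

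We write a clique as a square matrix. The left nodes will compress its columns and the right nodes its rows. The two compressions commute, which gives the projections.

**Lemma 4.** *Let $G$ be a graph, let $q\ge48$ and $s\ge1$ be integers, and let $K\ge q^3\sqrt s$ be a multiple of $\binom q2$. In time $f(q,s,K)|V(G)|^{O(1)}$, for a computable $f$, one can construct a label system with $K$ nodes per side such that:*

1. *If $G$ has a $q$-clique, then the system has a solution.*
2. *If $G$ has no $q$-clique, then for every set $S$ of at most $s$ labels there is a nonempty subgraph $(U,E')$ of the complete bipartite graph, called the* core, *with these properties:*
   - *(a) its minimum degree is at least $0.9K$;*
   - *(b) none of its edges is colliding;*
   - *(c) for each $v\in U\cap R$, every label in $S_v$ is unmatched on at least $K/(2q^2)$ of its edges.*

*Proof.* Let $b=4s$, $a=qb$ and $P=\binom q2$. Let $p$ be the least prime exceeding both $(K+q)b$ and $|V(G)|^{1/(ab)}$, and take the matrices from Lemma 3. Identify the vertices of $G$ with distinct matrices in $\mathbb F_p^{b\times a}$. Index each side of the system by $[K]$. Give each left node a *type* $(i,j)$ with $1\le i<j\le q$, using every type $K/P$ times.

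The labels of a left node are the triples $(Y_1,Y_2,Y_3)$ of $b\times a$ matrices in which $Y_1$ and $Y_2$ are adjacent vertices of $G$. The labels of a right node are all $a\times b$ matrices $Z$. We view $Z$ as a stack of $b\times b$ blocks $Z_1,\dots,Z_q$. For $u\in L$ of type $(i,j)$ and $v\in R$, define
$$\pi_{uv}(Y_1,Y_2,Y_3)=(Y_1H_v^{\top},\,Y_2H_v^{\top},\,Y_3H_v^{\top}),\qquad \pi_{uv}(Z)=(Z_i,\,Z_j,\,H_uZ).$$
Each label set, and $\Gamma$, has size at most $p^{3ab}$. By Bertrand's postulate, this is at most $|V(G)|^3$ times a function of $q,s,K$. The running time follows.

For the first claim, stack the vertices $X_1,\dots,X_q$ of a clique into an $a\times a$ matrix $X$. Give a left node $u$ of type $(i,j)$ the label $(X_i,X_j,H_uX)$, and give a right node $v$ the label $XH_v^{\top}$. These labels form a solution.

For the second claim, we start by counting colliding edges. At a left node $u$, apply Lemma 3 to the matrices $(Y_1^\top\,|\,Y_2^\top\,|\,Y_3^\top)$ that come from $S_u$. At a right node $v$, apply it to $S_v$ and use the third component of the projection. In total, at most $2qs$ edges are colliding.

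Call $v\in R$ *saturated* if some label in $S_v$ is unmatched on fewer than $K/q^2$ edges. To count the saturated nodes, choose one uniformly random left node $u_{ij}$ of each type $(i,j)$. Let $\mathcal Y$ be the set of vertices of $G$ that occur as $Y_1$ or $Y_2$ in a label of $S$ at a chosen node. Each left node is chosen with probability $P/K$, so
$$|\mathcal Y|\le2s=b/2\qquad\text{and}\qquad\mathbb E|\mathcal Y|\le 2sP/K\le q^2s/K.$$

Suppose that the label $Z$ witnesses that $v$ is saturated. With probability at least $1-(K/q^2)(P/K)\ge1/2$, it is matched on every edge $u_{ij}v$. In that event, for all $i<j$ there are adjacent $Y,Y'\in\mathcal Y$ with $YH_v^\top=Z_i$ and $Y'H_v^\top=Z_j$. The map $Y\mapsto YH_v^\top$ cannot then be injective on $\mathcal Y$, since the unique preimages of $Z_1,\dots,Z_q$ would form a clique.

By Lemma 3, this map fails to be injective for at most $2q|\mathcal Y|$ nodes $v$. Taking expectations, at most $4q^3s/K$ nodes are saturated.

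Delete the saturated nodes and all nodes incident to more than $K/(4q^2)$ colliding edges. The number of nodes deleted from each side is at most
$$4q^3s/K+8q^3s/K\le12K/q^3\le K/(4q^2).$$
Then delete the remaining colliding edges. Every surviving node has lost at most $K/(2q^2)$ edges, which gives (a)–(c). ∎

## 5 A Lower Bound for Arbitrary Classifiers

We can now state the main result.

**Theorem 5.** *Let $s:\mathbb N\to\mathbb N$ be computable, with $k\le s(k)\le k^2/\log^6k$ for all large $k$. Then $s$-GCC is W[1]-hard parameterized by $k$. This holds even if $|V_R|=|V_B|$, all vectors have the same conciseness, and in yes-instances the color is the strict majority of at most $k$ coordinates.*

Let $(G,q)$ be an instance of Clique. By adding universal vertices, we may assume that $q$ exceeds any given constant. Set
$$\lambda=q^{12},\qquad k=2^\lambda,\qquad s=s(k),\qquad \Delta=10q^2\lambda,\qquad \sigma=\Big\lfloor\frac{k}{\lambda^2\sqrt s}\Big\rfloor .$$
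Choose a multiple $K$ of $\binom q2$ between $q^3\sqrt s$ and $2q^3\sqrt s$, and construct the label system of Lemma 4. The bounds on $s$ give $\lambda\le\sigma\le k$ and $\Delta\le K\le k$. All discrete Gaussians below have width $\sigma$, and all implicit constants are absolute.

### 5.1 The Red and Blue Distributions

Fix a node $u_0\in R$. Let $\operatorname{sgn}(u)$ be $+1$ on $L$ and $-1$ on $R$. For a color $y\in\{0,1\}$, where $1$ means blue, the following experiment assigns an integer $x^y(\alpha)$ to every label $\alpha$.

1. Make each edge *active* independently with probability $\Delta/K$.
2. For each active edge $e$, draw an independent real number $t_e$ from the normal distribution $N(0,\sigma^2)$.
3. For each active edge $e$ and each $\gamma\in\Gamma$, draw an independent integer $\xi_e(\gamma)$ from $D_{t_e}$. On inactive edges, put $\xi_e\equiv0$.
4. For each node $u$ and each $\alpha\in\Sigma_u$, put
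$$x^y(\alpha)=\operatorname{sgn}(u)\sum_{e\ni u}\xi_e(\pi_e(\alpha))+y\,[u=u_0]. \tag{2}$$

If $(\alpha_u)_u$ is a solution, then the two contributions of each edge cancel. Whatever the functions $\xi_e$ are, we get
$$\sum_ux^y(\alpha_u)=y. \tag{3}$$
Noise that cancels along consistent labelings is familiar from folding, as used by Khot and Saket (2011). Steps 1 and 2 are there to defeat nonlinear classifiers. Step 1 prevents the selected labels from concentrating their collisions on the edges that carry noise. Step 2 lets us move the signal at $u_0$ through the graph in fractional amounts.

### 5.2 Indistinguishability on Few Labels

In this subsection, assume that $G$ has no $q$-clique. Fix a set $S$ of at most $s$ labels and its core $(U,E')$. The core does not depend on the experiment.

**Lemma 6.** *With probability $1-O(1/k)$, the active edges have the following properties.*

- *(i) Every node is incident to at most $2\Delta$ active edges.*
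- *(ii) Every label of $S$ at a node of $U\cap R$ is unmatched on some active core edge.*
- *(iii) Some active edge joins $u_0$ to a node of $U$.*
- *(iv) The active core edges form a connected graph on $U$ of diameter $O(\lambda)$.*

*Proof.* By Chernoff's bound, (i) fails with probability at most $2Ke^{-\Delta/3}$. By Lemma 4(c), (ii) fails with probability at most $se^{-\Delta/(2q^2)}\le k^2e^{-5\lambda}$. The core has at least $0.9K$ nodes on each side, so (iii) fails with probability at most $e^{-0.9\Delta}$.

For (iv), let $X\subseteq U$ with $1\le|X|\le K$. At most $|X|^2/4\le K|X|/4$ edges lie inside $X$. By Lemma 4(a), at least $0.4K|X|$ core edges therefore leave $X$. At least $0.2\Delta|X|$ of them are active, except with probability $e^{-\Delta|X|/20}$. There are at most $(2k)^j$ sets of size $j$, so this holds for all $X$ with probability $1-O(1/k)$.

Together with (i), this gives every such $X$ at least $|X|/10$ outside neighbors along active core edges. A ball in this graph thus grows by a factor of at least $1.1$ per step until it has more than $K\ge|U|/2$ nodes. The diameter is $O(\log K)=O(\lambda)$. ∎

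The next lemma says that a suitable integer image of a discrete Gaussian depends, up to a small error, only on the image of its center. Statements of this kind are known in lattice cryptography (Agrawal et al., 2013; Genise et al., 2020). We derive the form that we need.

**Lemma 7.** *Let $A\in\mathbb Z^{n\times m}$ and $C\in\mathbb Z^{m\times n}$ satisfy $AC=\mathrm{Id}$, where $m\le k^3$. Suppose that all columns of $\mathrm{Id}-CA$ have length at most $4$. Then for $\xi\sim D_\mu$, $\xi'\sim D_{\mu'}$ and $z,z'\in\mathbb Z^n$,*
$$\mathrm{TV}(A\xi+z,\;A\xi'+z')=O\Big(\frac1k+\frac{\|C(A\mu+z-A\mu'-z')\|}{\sigma}\Big).$$

*Proof.* Replacing $\mu$ by $\mu+Cz$ and $\mu'$ by $\mu'+Cz'$, we may assume that $z=z'=0$. The columns of $\mathrm{Id}-CA$ generate the lattice $\Lambda=\mathbb Z^m\cap\ker A$ and span $\ker A$. Let $\Pi$ be the orthogonal projection onto $(\ker A)^\perp$.

For $x\in\mathbb Z^n$, the integer solutions of $Aw=x$ form the coset $Cx+\Lambda$. Hence
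$$p_\mu(x):=\Pr[A\xi=x]=\rho(\Pi(Cx-\mu))\cdot\frac{\rho\big(\Lambda+(\mathrm{Id}-\Pi)(Cx-\mu)\big)}{\rho(\mathbb Z^m-\mu)} .$$
Proposition 1 applies to both $\Lambda$ and $\mathbb Z^m$ with $\varepsilon=k^{-2}$, since it requires width only $O(\sqrt\lambda)$. With $\kappa=\rho(\Lambda)/\rho(\mathbb Z^m)$, we obtain, uniformly in $x$ and $\mu$,
$$p_\mu(x)=(1\pm O(k^{-2}))\,\kappa\,\rho(\Pi(Cx-\mu)).$$

Apply this estimate to $\mu$, to $\mu'$ and to their midpoint. The identity $\sqrt{\rho(w)\rho(w')}=\rho(\frac{w+w'}2)\rho(\frac{w-w'}2)$ gives
$$\sum_x\sqrt{p_\mu(x)p_{\mu'}(x)}\ \ge\ (1-O(k^{-2}))\,\rho\big(\Pi(\mu-\mu')/2\big).$$
If $\eta$ denotes the left-hand side, then the total variation distance is at most $\sqrt{1-\eta^2}$. This is $O(1/k+\|\Pi(\mu-\mu')\|/\sigma)$. Finally, $\mu-\mu'$ and $CA(\mu-\mu')$ differ by an element of $\ker A$, so $\|\Pi(\mu-\mu')\|\le\|CA(\mu-\mu')\|$. ∎

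**Lemma 8.** $\mathrm{TV}(x^0|_S,\,x^1|_S)=O(\sqrt\lambda/\sigma)$.

*Proof.* Since $\sigma\le k$, errors of size $O(1/k)$ are within the claimed bound. We may therefore fix a set of active edges that satisfies Lemma 6, and use it for both colors.

*Spreading the signal.* For a real vector $\psi$ on the active edges, write $\operatorname{div}\psi(u)=\operatorname{sgn}(u)\sum_{e\ni u}\psi_e$. Let $u_0u_1$ be an active edge with $u_1\in U$. For each $w\in U$, follow this edge and then a shortest path of active core edges from $u_1$ to $w$. Add $+1$ on each edge traversed from left to right, and $-1$ on each edge traversed from right to left.

The resulting vector has length $O(\sqrt\lambda)$, and its divergence at $u$ is $[u=u_0]-[u=w]$. Let $\psi$ be the average of these vectors over $w\in U$. Then
$$\|\psi\|=O(\sqrt\lambda),\qquad \psi_e\in\mathbb Z\ \text{ for } e\notin E',\qquad \operatorname{div}\psi(u)=[u=u_0]-\frac{[u\in U]}{|U|}. \tag{4}$$

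The normal vectors $t$ and $t+\psi$ are at total variation distance at most $\|\psi\|/\sigma$. It thus suffices to fix $t$ and compare the blue experiment with centers $t$ to the red experiment with centers $t+\psi$. Denote their noise by $\xi$ and $\xi'$, respectively.

*Edges outside the core.* On an active edge $e\notin E'$, the shift $\psi_e$ is an integer. We can therefore couple the experiments by setting $\xi'_e(\gamma)=\xi_e(\gamma)+\psi_e$ for all $\gamma$. Fix all of these values. If $u\notin U$, then no edge at $u$ is in the core, and (2) and (4) show that $x^0(\alpha)=x^1(\alpha)$ for all $\alpha\in\Sigma_u$. These values are now constants. It remains to compare the experiments on $S'=\bigcup_{u\in U}S_u$.

*Edges inside the core.* Define a matrix $A$ with one row for each label in $S'$. Its columns are the pairs $(e,\gamma)$ such that $e$ is an active core edge and $\gamma=\pi_e(\alpha)$ for some $\alpha\in S'$ at an endpoint of $e$. There are at most $sK\le k^3$ columns. The row of $\alpha\in S_u$ has entry $\operatorname{sgn}(u)$ in the columns $(e,\pi_e(\alpha))$ with $e\ni u$, and is zero elsewhere.

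Restrict $\xi$ and $\xi'$ to these columns. They have distributions $D_\mu$ and $D_{\mu'}$, where $\mu_{(e,\gamma)}=t_e$ and $\mu'_{(e,\gamma)}=t_e+\psi_e$. For fixed integer vectors $z,z'$, we have
$$x^1|_{S'}=A\xi+z,\qquad x^0|_{S'}=A\xi'+z'.$$
At a label of $u\in U$, the vector $A\mu+z-A\mu'-z'$ has entry $[u=u_0]-\operatorname{div}\psi(u)$. By (4),
$$A\mu+z-A\mu'-z'=\mathbf 1/|U|. \tag{5}$$

*A right inverse.* Core edges are not colliding, so each column of $A$ meets at most one left label and at most one right label. By Lemma 6(ii), each right label $\beta\in S'$ has a column $j(\beta)$ that meets no other label. By Lemma 6(iv), each left label $\alpha\in S'$ meets some column, and we choose one as $j(\alpha)$. All the chosen columns are distinct.

Writing $\mathbf e$ for unit vectors, define $C\mathbf e_\beta=-\mathbf e_{j(\beta)}$ for right labels. For left labels, define
$$C\mathbf e_\alpha=\begin{cases}\mathbf e_{j(\alpha)}-\mathbf e_{j(\beta)}&\text{if column } j(\alpha)\text{ meets a right label }\beta,\\ \mathbf e_{j(\alpha)}&\text{otherwise.}\end{cases}$$
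Then $AC=\mathrm{Id}$, and each column of $\mathrm{Id}-CA$ has $\ell_1$-norm at most $1+2+1=4$.

The vector $C\mathbf 1$ has $\ell_1$-norm at most $2s$. Each right label meets at most $2\Delta$ columns, so the entries of $C\mathbf 1$ have absolute value at most $2\Delta+1$. Since $|U|\ge K\ge q^3\sqrt s$,
$$\frac{\|C\mathbf 1\|}{|U|}\le\frac{\sqrt{2s(2\Delta+1)}}{q^3\sqrt s}=O(\sqrt\lambda).$$
Lemma 7 and (5) now give the claim. ∎

### 5.3 From Distributions to Binary Vectors

It remains to replace the experiment by an explicit sample. We use hashing, in the manner of color coding (Alon et al., 1995), to make the number of noise variables depend on $k$ alone.

*Proof of Theorem 5.* Let $M=k^7$ and $T=\lfloor k/(4K)\rfloor$. Carry out Steps 1–3 with $[M]$ in place of $\Gamma$. This gives a random integer array $\zeta=(\zeta_e(j))$ with at most $k^9$ entries, whose distribution does not depend on $G$. Call an array *bounded* if every node $u$ satisfies $\sum_{e\ni u}\max_j|\zeta_e(j)|<T$.

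By Gaussian tail bounds and Chernoff's bound, with probability $1-O(1/k)$ all entries are $O(\sigma\sqrt\lambda)$ in absolute value and every node has at most $2\Delta$ active edges. The sums above are then
$$O(\Delta\sigma\sqrt\lambda)=O\big(k/(q^4\sqrt s)\big).$$
Since $T=\Omega(k/(q^3\sqrt s))$ and $q$ is large, the array is bounded in this event.

There are finitely many bounded arrays, and their probabilities can be computed to any precision by numerical integration. Rounding these probabilities to rationals yields a list $\mathcal A$ of bounded arrays, with repetitions, whose uniform distribution is within $O(1/k)$ of the distribution of $\zeta$. The time needed to compute $\mathcal A$ depends only on $k$.

Let $\mathcal H$ be a universal family of hash functions $\Gamma\to[M]$ (Carter and Wegman, 1979), of size at least $M$ and at most polynomial in $|\Gamma|+M$. Put $\Omega=\mathcal H\times\mathcal A$. For $\omega=(\varphi,\zeta)\in\Omega$ and $y\in\{0,1\}$, define $x^y$ by (2) with $\xi_e(\gamma)=\zeta_e(\varphi(\gamma))$. Then $|x^y(\alpha)|\le T$ for every label $\alpha$. The binary vector $v(\omega,y)$ consists of:

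- for each label $\alpha$, a block of $2T$ coordinates, of which exactly the first $T+x^y(\alpha)$ are ones;
- for each $\omega'\in\Omega$, a *tag* coordinate with value $[\omega=\omega']$;
- the complement of each of the preceding coordinates.

Let $V_R=\{v(\omega,0):\omega\in\Omega\}$ and $V_B=\{v(\omega,1):\omega\in\Omega\}$. The tags and the blocks at $u_0$ make these $2|\Omega|$ vectors distinct. The complements give them equal conciseness. The construction takes time $f(q)|V(G)|^{O(1)}$ for a computable $f$.

Suppose that $G$ has a $q$-clique, and take a solution of the label system. Let $c$ be one exactly on the blocks of its $2K$ labels. Then $\mathrm{con}(c)=4KT\le k$, and (3) gives
$$\langle c,v(\omega,y)\rangle=2KT+y. \tag{6}$$
So a vector is blue exactly when a strict majority of these coordinates are ones. By (1), every blue vector is closer to $c$ than every red vector, and the instance is $k$-separable.

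Suppose now that $G$ has no $q$-clique, and let $J$ be a set of at most $s$ coordinates. A complemented coordinate carries the same information as its original, so we may assume that $J$ contains none. For uniform $\omega$, the tags in $J$ are all zero except with probability at most $s/|\Omega|\le1/k$. The other coordinates in $J$ are determined by $x^y|_S$ for a set $S$ of at most $s$ labels.

The labels in $S$ have at most $sK\le k^3$ projections in total. The function $\varphi$ is injective on them except with probability at most $k^6/M=1/k$. For every such $\varphi$, the distribution of $x^y|_S$ is within $O(1/k)$ of its distribution in Section 5.1. Since $\mathrm{con}(v)$ is constant, Lemma 8 yields
$$\mathrm{adv}_s(I)=O(\sqrt\lambda/\sigma)=O\big(\lambda^{5/2}\sqrt s/k\big).$$
As $\lambda=\log k$ is large, this is less than $(\sqrt s/k)\log^3k$. ∎

The theorem has the following consequences for search problems.

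**Corollary 9.** *Let $s$ be as in Theorem 5. Unless $\mathrm{FPT}=\mathrm{W}[1]$, no fixed-parameter algorithm finds, in every $k$-separable instance, at most $s(k)$ coordinates on which a classifier with advantage at least $(\sqrt{s(k)}/k)\log^3k$ can be based. In particular, for every fixed $\varepsilon>0$, no such algorithm achieves accuracy $1/2+\varepsilon$ from $k^2/\log^7k$ coordinates for all large $k$.*

*Proof.* Run the algorithm, within its time bound, on an instance of $s$-GCC. Accept if it returns at most $s(k)$ coordinates and the best advantage on them meets the bound. This decides $s$-GCC. For the last statement, take $s(k)=\lfloor k^2/\log^7k\rfloor$, for which the bound is at most $1/\sqrt{\log k}$. ∎

The same proof excludes randomized algorithms, unless Clique has a randomized fixed-parameter algorithm. The lower bound also extends to noiseless sparse regression.

**Corollary 10.** *Fix $\varepsilon>0$. Consider samples with binary features and a balanced binary response that equals a sum of at most $k$ features minus a constant. Unless $\mathrm{FPT}=\mathrm{W}[1]$, no fixed-parameter algorithm selects, for all large $k$, at most $k^2/\log^7k$ features from which some predictor, linear or not, explains an $\varepsilon$ fraction of the variance of the response. The same holds for selecting features that share $\varepsilon$ bits of mutual information with the response.*

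*Proof.* By (6), the yes-instances of the reduction have this form. For a set $J$ of features, let $p=\Pr[y=1\mid v|_J]$. The best advantage on $J$ is $\mathbb E|2p-1|$. The largest fraction of variance explained is $\mathbb E(2p-1)^2$. The mutual information is $\mathbb E[1-h_2(p)]$, where $h_2$ is the binary entropy. Both are at most $\mathbb E|2p-1|$, so the proof of Corollary 9 applies. ∎

## 6 Concluding Remarks

For data separated by a hypersphere of conciseness $k$, an efficient algorithm needs about $k^2$ features to achieve any constant advantage, unless $\mathrm{FPT}=\mathrm{W}[1]$. Changing the model does not avoid this cost: for every budget between $k$ and $k^2$, a sampled hypersphere is optimal in the worst case among all classifiers, up to a polylogarithmic factor.

Two questions remain open. The first is whether the logarithmic gap can be closed. Our smoothing argument needs noise of width about $\sqrt{\log k}$, and nonlinear classifiers may really be able to save a logarithmic factor.

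The second concerns explanations of individual predictions. Theorem 5 bounds the total number of features that a classifier uses. A decision tree may use many features overall while reading only a few on each input. We do not know whether an accurate tree of depth $k^{2-\varepsilon}$ can be found in fixed-parameter time.

## References

Agrawal, S., Gentry, C., Halevi, S., and Sahai, A. Discrete Gaussian leftover hash lemma over infinite domains. *ASIACRYPT*, 2013.

Alon, N., Yuster, R., and Zwick, U. Color-coding. *J. ACM* 42(4), 1995.

Amaldi, E. and Kann, V. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theor. Comput. Sci.* 209, 1998.

Arvind, V., Köbler, J., and Lindner, W. Parameterized learnability of juntas. *Theor. Comput. Sci.* 410, 2009.

Bhattacharyya, A., Gadekar, A., Ghoshal, S., and Saket, R. On the hardness of learning sparse parities. *ESA*, 2016.

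Carter, J. L. and Wegman, M. N. Universal classes of hash functions. *J. Comput. Syst. Sci.* 18(2), 1979.

Downey, R. G. and Fellows, M. R. *Fundamentals of Parameterized Complexity*. Springer, 2013.

Eiben, E., Ganian, R., Kanj, I., Ordyniak, S., and Szeider, S. The computational complexity of concise hypersphere classification. *ICML*, 2023. arXiv:2312.07103.

Forbes, M. A. and Shpilka, A. On identity testing of tensors, low-rank recovery and compressed sensing. *STOC*, 2012.

Foster, D., Karloff, H., and Thaler, J. Variable selection is hard. *COLT*, 2015.

Freund, Y. Boosting a weak learning algorithm by majority. *Inf. Comput.* 121(2), 1995.

Genise, N., Micciancio, D., Peikert, C., and Walter, M. Improved discrete Gaussian and subgaussian analysis for lattice cryptography. *PKC*, 2020.

Gentry, C., Peikert, C., and Vaikuntanathan, V. Trapdoors for hard lattices and new cryptographic constructions. *STOC*, 2008.

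Grønlund, A., Larsen, K. G., and Mathiasen, A. Optimal minimal margin maximization with boosting. *ICML*, 2019. arXiv:1901.10789.

Guruswami, V. and Kopparty, S. Explicit subspace designs. *Combinatorica* 36(2), 2016.

Hair, I. M. and Sahai, A. Resolving the hardness of approximation factor for the Euclidean shortest vector problem and more. arXiv:2612.12869, 2026.

Karthik C. S., Laekhanukit, B., and Manurangsi, P. On the parameterized complexity of approximating dominating set. *J. ACM* 66(5), 2019.

Khot, S. and Saket, R. On the hardness of learning intersections of two halfspaces. *J. Comput. Syst. Sci.* 77(1), 2011.

Micciancio, D. and Regev, O. Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.* 37(1), 2007.

Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1981.

Pitt, L. and Valiant, L. G. Computational limitations on learning from examples. *J. ACM* 35(4), 1988.

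Shalev-Shwartz, S., Srebro, N., and Zhang, T. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optim.* 20(6), 2010.
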